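# AN EXACT CONDITION ON THE ORDER OF STEPS IN A MODIFIED GRADIENT PROJECTION ALGORITHM FOR VARIATIONAL INEQUALITIES AND RELATIVELY NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Cui proved weak convergence of a half-space projection algorithm for one monotone Lipschitz variational inequality and one relatively nonexpansive mapping, in a 2-uniformly convex, uniformly smooth Banach space with weakly sequentially continuous duality mapping. In the same setting, we extend their theorem to finitely many such problems with a common solution, treated one at a time and each infinitely often. We give a combinatorial condition on the order of the steps that is necessary and sufficient for weak convergence for all such data. It requires no bound on waiting times, and it always holds for two problems. We also construct four closed convex subsets of $\ell^2$ with a common point, and a sequence of successive projections onto them that does not converge weakly. Thus the Amemiya–Ando theorem does not extend from subspaces to convex sets.

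*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25.

*Keywords:* Variational inequality, relatively nonexpansive mapping, generalized projection, unrestricted product, weak convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:E\to E^*$. The variational inequality for $A$ on $C$ asks for $x^*\in C$ with

$$\langle x-x^*,Ax^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

We write $VI(C,A)$ for its solution set and $F(T)$ for the fixed point set of a mapping $T$. The remaining notation is recalled in Section 2.

**Definition 1.1.** The mapping $A$ is *monotone on $C$* if $\langle x-y,Ax-Ay\rangle\ge0$ for $x,y\in C$. It is *$L$-Lipschitz relative to $C$* if $\|Ax-Ay\|\le L\|x-y\|$ for $x\in E$ and $y\in C$.

Nakajo [18] approximated points of $VI(C,A)\cap F(T)$ by hybrid methods, which project onto an intersection of convex sets at every step. Liu and Cui [15] replaced this subproblem by a projection onto one half-space.

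**Algorithm 1.1**

$$\begin{cases}
x_1\in E,\\
y_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\qquad z_n=Ty_n,\\
Q_n=\{u\in E:\phi(u,z_n)\le\phi(u,x_n)-\phi(y_n,x_n)-2\lambda_n\langle y_n-u,Ax_n-Ay_n\rangle\},\\
x_{n+1}=J^{-1}(\alpha_nJx_n+(1-\alpha_n)J\Pi_{Q_n}x_n).
\end{cases}$$

With $c_E$ the 2-uniform convexity constant of $E$, the parameters satisfy

$$0<\inf_n\lambda_n\le\sup_n\lambda_n<\frac{c_E}{2L},\qquad \alpha_n\in[0,1],\qquad\limsup_{n\to\infty}\alpha_n<1.\tag{1.2}$$

**Theorem 1.2.** ([15, Theorem 3.2]; see Remark 3.1) *Let $E$ be 2-uniformly convex and uniformly smooth, with $J$ weakly sequentially continuous. Let $A$ be monotone on $C$ and $L$-Lipschitz relative to $C$, and let $T:C\to C$ be relatively nonexpansive. If $S=VI(C,A)\cap F(T)\neq\emptyset$, then the sequence of Algorithm 1.1 converges weakly to $\lim_n\Pi_Sx_n$.*

Algorithm 1.1 stores nothing but the current point. It can therefore be applied to several problems in turn, and expensive problems can be visited rarely. This leads to two questions.

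(Q1) For which orders of visiting finitely many problems does Theorem 1.2 remain true?

(Q2) Is any restriction on the order needed when every step is a metric projection in a Hilbert space?

Later work removed the weak continuity of $J$ by changing the method. Ma [16] and Shehu [20] obtained strongly convergent algorithms for one variational inequality. Uba [22] allows countable families in any recurrent order, but projects onto the intersection of $C$ with all the half-spaces generated so far. This is the kind of subproblem that Algorithm 1.1 was designed to avoid.

For iterations without memory, the standard deterministic hypothesis is that the order is cyclic or has bounded gaps; see Reich [19], Bauschke and Borwein [4], and Bauschke, Borwein and Combettes [5]. Arbitrary orders are known to work in finite dimensions (Tseng [21]) and for projections onto subspaces (Amemiya and Ando [2]). Bruck [8] and Dye and Reich [9, 10] treated special nonlinear families, including pairs of mappings and sets with a symmetry property. In particular, successive projections onto three closed convex sets with a common point converge weakly in every order [9]. To our knowledge, (Q2) has remained open for four or more sets; see Borodin and Kopecká [7]. The examples of Hundal [11] and of Kopecká and Paszkiewicz [13] diverge in norm but converge weakly.

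This paper answers both questions. Under the hypotheses of Theorem 1.2, an order gives weak convergence for all data exactly when it has no *trap* (Definition 3.2, Theorems 3.3 and 3.5). The answer to (Q2) is yes, already for four sets (Theorem 3.6).

## 2. Preliminaries

Let $E$ be a real 2-uniformly convex and uniformly smooth Banach space. Strong and weak convergence are written $\to$ and $\rightharpoonup$. The normalized duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. It is bijective and uniformly continuous on bounded sets. Put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$

The function $\phi(x,J^{-1}(\cdot))$ is convex, and

$$\phi(p,x)=\phi(p,y)+\phi(y,x)+2\langle y-p,Jx-Jy\rangle.\tag{2.1}$$

For a nonempty closed convex set $K$, the generalized projection $\Pi_Kx$ is the minimizer of $\phi(\cdot,x)$ on $K$. In a Hilbert space it is the metric projection $P_Kx$.

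**Lemma 2.1.** ([1]) *A point $y\in K$ equals $\Pi_Kx$ if and only if $\langle y-p,Jx-Jy\rangle\ge0$ for all $p\in K$. In that case $\phi(p,y)+\phi(y,x)\le\phi(p,x)$ for all $p\in K$.*

**Lemma 2.2.** ([18]) *There is $c_E>0$ with $\phi(x,y)\ge c_E\|x-y\|^2$ for all $x,y\in E$.*

Adding this inequality for $(x,y)$ and $(y,x)$ gives $c_E\|x-y\|\le\|Jx-Jy\|$.

**Lemma 2.3.** (Minty's lemma; see [18]) *If $A$ is monotone and continuous on $C$, then $VI(C,A)=\{u\in C:\langle v-u,Av\rangle\ge0\ \ \forall v\in C\}$.*

**Lemma 2.4.** ([12]) *If $S$ is nonempty, closed and convex, and $\phi(p,x_{n+1})\le\phi(p,x_n)$ for all $p\in S$ and all $n$, then $\{\Pi_Sx_n\}$ converges strongly.*

A mapping $T:C\to C$ is *relatively nonexpansive* if

(i) $F(T)\ne\emptyset$;

(ii) $\phi(p,Tx)\le\phi(p,x)$ for $p\in F(T)$ and $x\in C$;

(iii) $x_n\in C$, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.

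The set $F(T)$ is then closed and convex [17]. In a Hilbert space, every nonexpansive mapping with a fixed point is relatively nonexpansive.

## 3. Main results

Let $I=\{1,\dots,m\}$. An *order* is a map $i:\mathbb N\to I$ that takes every value infinitely often. For $j\in I$, let $C_j\subset E$ be nonempty, closed and convex. We assume the following.

(B1) $A_j:E\to E^*$ is monotone on $C_j$ and $L$-Lipschitz relative to $C_j$.

(B2) $T_j:C_j\to C_j$ is relatively nonexpansive.

(B3) The sets $S_j=VI(C_j,A_j)\cap F(T_j)$ have a nonempty intersection $S$.

For $H\subset I$, put $S_H=\bigcap_{j\in H}S_j$. All these sets are closed and convex.

**Algorithm 3.1**

$$\begin{cases}
x_1\in E,\qquad j=i(n),\\
y_n=\Pi_{C_j}J^{-1}(Jx_n-\lambda_nA_jx_n),\qquad z_n=T_jy_n,\\
Q_n=\{u\in E:\phi(u,z_n)\le\phi(u,x_n)-\phi(y_n,x_n)-2\lambda_n\langle y_n-u,A_jx_n-A_jy_n\rangle\},\\
x_{n+1}=J^{-1}(\alpha_nJx_n+(1-\alpha_n)J\Pi_{Q_n}x_n),
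\end{cases}$$

where (1.2) holds.

**Remark 3.1.** (1) In [15] the Lipschitz condition is stated on $C$, but the proof applies it to $x_n\in E$ and $y_n\in C$, as in Definition 1.1. This reading is necessary. Take $E=\mathbb R$, $C=[0,1]$, $T$ the identity, $A=1$ on $C$, $A=9$ elsewhere, and $\lambda_n=1/4$. If $x_1=2$, then $x_n=2$ for all $n$.

(2) Let $A_j=0$ and $\alpha_n=0$. If every $T_j$ is the identity, then (2.1) and Lemma 2.1 give $x_{n+1}=\Pi_{C_{i(n)}}x_n$. If instead $E$ is a Hilbert space and every $C_j=E$, then $x_{n+1}=\frac12(x_n+T_{i(n)}x_n)$.

Intervals of indices are always intervals of integers. Such an interval is *$H$-complete* if every index of $H$ is used in it.

**Definition 3.2.** A *trap* of an order consists of a nonempty set $H\subset I$ and integers $M_1,M_2,\dots$ with the following property. For every $s\in\mathbb N$ there are adjacent finite intervals $B_1<\dots<B_s$, lying to the right of $s$, such that

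(T1) every index of $H$ is used at least $s$ times in each $B_k$;

(T2) $B_k$ contains at most $M_k$ pairwise disjoint $H$-complete intervals;

(T3) every $H$-complete interval in $B_1\cup\dots\cup B_s$ has more than $s$ elements.

For example, the order $123\,112233\,111222333\cdots$ has a trap with $H=\{1,2,3\}$ and $M_k=1$. Orders without traps are listed in Section 4.

**Theorem 3.3.** *Let $E$ be 2-uniformly convex and uniformly smooth, with $J$ weakly sequentially continuous, and assume (B1)–(B3). If the order has no trap, then the sequence of Algorithm 3.1 converges weakly to a point $x^*\in S$, and $\Pi_Sx_n\to x^*$.*

*Proof.* Fix $q\in S$. We argue in four steps.

**Step 1.** Show that the algorithm is well defined, that $\{x_n\}$ is bounded, and that

$$\phi(p,x_{n+1})\le\phi(p,x_n),\quad\forall p\in S_{i(n)},\tag{3.1}$$

$$x_{n+1}-x_n\to0,\qquad Jx_{n+1}-Jx_n\to0,\tag{3.2}$$

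$$x_{n_k}\rightharpoonup v\ \text{ and }\ i(n_k)=j\ \text{ for all }k\quad\Longrightarrow\quad v\in S_j.\tag{3.3}$$

This step follows [15]. Let $j=i(n)$ and $p\in S_j$. Monotonicity gives $\langle y_n-p,A_jy_n\rangle\ge0$. Hence, by Lemma 2.1,

$$\langle y_n-p,Jx_n-Jy_n\rangle\ge\lambda_n\langle y_n-p,A_jx_n-A_jy_n\rangle.$$

Together with (2.1) and $\phi(p,z_n)\le\phi(p,y_n)$, this yields $p\in Q_n$. The set $Q_n$ is defined by an affine inequality, so $w_n=\Pi_{Q_n}x_n$ exists. By convexity and Lemma 2.1,

$$\phi(p,x_{n+1})\le\phi(p,x_n)-(1-\alpha_n)\phi(w_n,x_n).$$

This proves (3.1). Taking $p=q$, we see that $\{\phi(q,x_n)\}$ converges, $\{x_n\}$ is bounded, and $\phi(w_n,x_n)\to0$. Thus $w_n-x_n\to0$ and $Jw_n-Jx_n\to0$, which gives (3.2).

Put $\theta=2L\sup_n\lambda_n<c_E$. Since $w_n\in Q_n$,

$$c_E\|w_n-z_n\|^2+(c_E-\theta)\|x_n-y_n\|^2\le\phi(w_n,x_n)+\theta\|w_n-x_n\|\,\|x_n-y_n\|.$$

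Therefore $x_n-y_n\to0$ and $y_n-z_n\to0$. In the situation of (3.3), it follows that $v\in C_j\cap F(T_j)$. For $u\in C_j$ and $n=n_k$, we also have

$$\langle y_n-u,A_ju\rangle\le\langle y_n-u,A_jy_n\rangle\le\langle y_n-u,\lambda_n^{-1}(Jx_n-Jy_n)+A_jy_n-A_jx_n\rangle\to0.$$

Lemma 2.3 gives $v\in VI(C_j,A_j)$.

**Step 2.** Establish three properties of weak limits of $\{x_n\}$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. "For most $\nu$" means for all $\nu$ in some member of $\mathcal U$. A *time* is a sequence $a=(a_\nu)$ of positive integers tending to infinity. Times are compared termwise. Put

$$x(a)=\text{weak-}\lim_{\mathcal U}x_{a_\nu},\qquad V(a)=\phi(q,x(a)).$$

The closed convex hull of $\{x_n\}$ is weakly compact and separable, hence weakly metrizable. So $x(a)$ exists, and it is the weak limit of a subsequence of $\{x_{a_\nu}\}$ with $\nu$ in any given member of $\mathcal U$. For the same reason, $Jx(a)=\text{weak-}\lim_{\mathcal U}Jx_{a_\nu}$. The function $V$ is bounded.

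Let $a\le b$. An index is *heavy on $[a,b)$* if the number of its uses in $[a_\nu,b_\nu)$ has $\mathcal U$-limit $\infty$. Let $\mathcal H(a,b)$ be the set of heavy indices. Call $[a,b)$ *$H$-long* if the largest number of disjoint $H$-complete subintervals of $[a_\nu,b_\nu)$ has $\mathcal U$-limit $\infty$. For nonempty $H$, the following hold.

(a) *If $i(a_\nu)=j$ for most $\nu$, then $x(a)\in S_j$. If $\mathcal H(a,b)=\emptyset$, then $x(a)=x(b)$.*

This follows from (3.3) and (3.2).

(b) *If $\mathcal H(a,b)\subset H$ and $p\in S_H$, then $\langle p-q,Jx(b)-Jx(a)\rangle\ge0$.*

Steps with index in $H$ do not increase $\phi(p,x_n)$. For most $\nu$, the number of other steps in $[a_\nu,b_\nu)$ is bounded, and by (3.2) their total effect tends to zero. Hence

$$\lim_{\mathcal U}\,[\phi(p,x_{b_\nu})-\phi(p,x_{a_\nu})]\le0.$$

The same limit with $q$ in place of $p$ is zero. Subtracting gives (b).

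(c) *Let $a^1\le a^2\le\cdots$. Suppose that no $[a^k,a^{k+1})$ is $H$-long, and that each index of $H$ is heavy on infinitely many of these intervals. Then $x(c)\in S_H$ for some $k$ and some time $c$ with $a^1\le c\le a^k$.*

A union of finitely many adjacent intervals that are not $H$-long is not $H$-long. After merging intervals, we may therefore assume that all indices of $H$ are heavy on each of them. Let $M_k<\infty$ be the $\mathcal U$-limit of the largest number of disjoint $H$-complete subintervals of $[a_\nu^k,a_\nu^{k+1})$. Let $\ell_k$ be the $\mathcal U$-limit of the least size of an $H$-complete subinterval of $[a_\nu^1,a_\nu^{k+1})$.

Suppose that every $\ell_k$ is infinite. Then, for each $s$, the intervals $B_k=[a_\nu^k,a_\nu^{k+1})$, $k\le s$, satisfy Definition 3.2 for most $\nu$. This is a trap, contrary to the hypothesis. So some $\ell_k$ is finite.

Let $c_\nu$ be the left endpoint of a corresponding shortest interval, or $a_\nu^1$ if there is none. For most $\nu$, every index of $H$ is used within $\ell_k$ steps of $c_\nu$. By (a), $x(c)\in S_H$.

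**Step 3.** Show that the following statements hold for every $H\subset I$.

$(\mathrm M_H)$ If $a\le b$ and $\mathcal H(a,b)\subset H$, then $V(a)\le V(b)$.

$(\mathrm C_H)$ If $a^1\le a^2\le\cdots$ and $\mathcal H(a^k,a^{k+1})\subset H$ for all $k$, then $\{x(a^k)\}$ converges strongly.

For $H=\emptyset$, both follow from (a). Let $H\ne\emptyset$, and assume both statements for all proper subsets of $H$.

Let $a\le b$ and $\mathcal H(a,b)\subset H$. Put $t^0=a$. Let $t_\nu^{r+1}$ be the smaller of $b_\nu$ and the least $t$ for which $[t_\nu^r,t)$ is $H$-complete. Some index of $H$ is used at most once in $[t_\nu^r,t_\nu^{r+1})$, and one index has this property for most $\nu$. Thus $[t^r,t^{r+1})$ is not $H$-long, and $\mathcal H(t^r,t^{r+1})$ is a proper subset of $H$. The induction hypothesis, applied successively to the times $\min(c,t^l)$, gives

$$V(a)\le V(c)\quad\text{whenever }a\le c\le t^r\text{ for some }r.\tag{3.4}$$

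If $[a,b)$ is not $H$-long, then $t^r_\nu=b_\nu$ for some $r$ and most $\nu$. Hence $V(a)\le V(b)$.

Suppose now that $[a,b)$ is $H$-long. Then each $[t_\nu^r,t_\nu^{r+1})$ is $H$-complete for most $\nu$. We claim that there are times $s^r$ between $a$ and $b$, and a point $p\in S_H$, such that

$$V(s^r)\ge V(a),\qquad x(s^r)\to p.$$

If every index of $H$ is heavy on infinitely many $[t^r,t^{r+1})$, then (c) and (3.4) give a constant sequence of such times. Otherwise, some $j\in H$ is heavy on only finitely many of them. Choose $t^r\le s^r\le t^{r+1}$ so that the index used at $s^r_\nu$ for most $\nu$ runs cyclically through $H$ as $r$ increases. By $(\mathrm C_{H\setminus\{j\}})$, applied to a tail, $x(s^r)$ converges strongly. Its limit lies in $S_H$ by (a). With (3.4), this proves the claim.

Let $d\ge b$ and $\mathcal H(b,d)\subset H$. Apply (b) to $[s^r,d)$ and let $r\to\infty$. We obtain $\langle p-q,Jx(d)-Jp\rangle\ge0$. By (2.1),

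$$\phi(p,x(d))\le V(d)-\phi(q,p)\le V(d)-V(a).\tag{3.5}$$

The choice $d=b$ completes the proof of $(\mathrm M_H)$.

We turn to $(\mathrm C_H)$. By $(\mathrm M_H)$, $V(a^k)$ increases to a finite limit $V_\infty$. If some index of $H$ is heavy on only finitely many $[a^k,a^{k+1})$, the induction hypothesis applies to a tail. Otherwise, for each $k$ there is a point $p_k$ such that

$$\phi(p_k,x(a^l))\le V_\infty-V(a^k)\quad\text{for all large }l.\tag{3.6}$$

Indeed, if $[a^r,a^{r+1})$ is $H$-long for some $r\ge k$, this follows from (3.5). If there is no such $r$, apply (c) to $a^k,a^{k+1},\dots$ and put $p_k=x(c)$. Then (3.6) follows from (b), (2.1) and $(\mathrm M_H)$. By (3.6) and Lemma 2.2, $\{x(a^l)\}$ is Cauchy.

**Step 4.** Show that $\{x_n\}$ converges weakly, and identify the limit.

Let $v,w$ be weak cluster points. Choose times $a^1\le a^2\le\cdots$ with $x(a^k)=v$ for odd $k$ and $x(a^k)=w$ for even $k$. By $(\mathrm C_I)$, $v=w$. Hence $x_n\rightharpoonup x^*$, and $x^*\in S$ by (3.3).

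By Lemma 2.4, $\Pi_Sx_n\to z$ for some $z$. Passing to the limit in $\langle\Pi_Sx_n-x^*,Jx_n-J\Pi_Sx_n\rangle\ge0$ gives $\langle z-x^*,Jx^*-Jz\rangle\ge0$. Since $J$ is strictly monotone, $z=x^*$. □

We next prove the converse. For vectors, $[u,v]$ denotes the line segment. Suitably normalized translates of $e^{-2t^2}$ give unit vectors $\gamma_n\in L^2(\mathbb R)$ with

$$\langle\gamma_n,\gamma_k\rangle=e^{-(\tau_n-\tau_k)^2},\qquad\tau_n=1+\tfrac12+\dots+\tfrac1n.$$

They satisfy $\gamma_n\rightharpoonup0$ and $\|\gamma_{n+1}-\gamma_n\|\le\sqrt2/(n+1)$. Both counterexamples rest on the following lemma.

**Lemma 3.4.** *Let $(c_k)_{k\ge0}$ and $(j_k)_{k\ge0}$ be sequences in a finite set $G$, with every element of $G$ occurring infinitely often in $(c_k)$. There are a separable Hilbert space $X$ and vectors $u_k\in X$ with the following properties, where*

$$D_j=\overline{\operatorname{conv}}\,\big(\{0\}\cup\{u_l:j_l\ne j\}\big).$$

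(i) *$u_0=0\neq u_1$, $\|u_k\|\le1/4$, and some subsequence of $(u_k)$ is weakly null.*

(ii) *$\langle u_{k+1}-u_k,u_l\rangle\ge0$ whenever $l\ge k$ or $j_l\ne c_k$.*

(iii) *For every $v\in X$ and $\varepsilon>0$, there are $g_j\in X$, $j\in G$, with $\sum_jg_j=v$ and $\langle g_j,p\rangle\ge-\varepsilon$ for all $p\in D_j$.*

*Proof.* Let $X=L^2(\mathbb R)\oplus\ell^2$, and let $f_1,f_2,\dots$ be the standard basis of $\ell^2$. Put $v_0=0$ and $v_t=\frac18e^{-1/t}\gamma_t$ for $t\ge1$. Then

$$\langle v_{t+1}-v_t,v_s\rangle>0\quad\text{for }s\ge\max(t,1).\tag{3.7}$$

For $s>t$, this holds because $\tau_{t+1}$ is closer to $\tau_s$ and the norm has increased. For $s=t$, it follows from $1/(t(t+1))>1/(t+1)^2$.

Set $u_0=0$. We construct the other vectors in stages $[k_t,k_{t+1})$, $t\ge1$, with $k_1=1$. For $k$ in stage $t$, they will have the form

$$u_k=\bar u_k+\varepsilon_kf_k,\qquad0<\varepsilon_k\le\tfrac1{16},\qquad\bar u_k\in L^2(\mathbb R)\oplus F_t,\qquad\bar u_{k_t}=v_t,$$

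where $F_t=\operatorname{span}\{f_l:l<k_t\}$.

Suppose that the stages before $t$ are finished. The $\ell^2$-components of $u_l$, $1\le l<k_t$, form a triangular basis of $F_t$. So for $j\in G$ there is a unique $b_j\in F_t$ with

$$\langle b_j,u_l\rangle=\begin{cases}1,&j\ne j_l,\\1-|G|,&j=j_l,\end{cases}\qquad1\le l<k_t.$$

These vectors satisfy $\sum_jb_j=0$. Put $d_j=(v_{t+1}-v_t)/|G|+b_j$. Then

$$\sum_jd_j=v_{t+1}-v_t,\qquad\langle d_j,u_l\rangle>0\quad\text{if }1\le l<k_t\text{ and }j_l\ne j.\tag{3.8}$$

Let stage $t$ consist of $N$ adjacent intervals, on each of which $c_k$ takes every value in $G$. If the value $c_k$ occurs $r$ times in the interval containing $k$, put

$$\theta_k=\frac1{Nr},\qquad\bar u_{k+1}=\bar u_k+\theta_kd_{c_k}.$$

Each interval produces the displacement $(v_{t+1}-v_t)/N$. Hence $\bar u_{k_{t+1}}=v_{t+1}$, and every $\bar u_l$ of the stage is within $\sum_j\|d_j\|/N$ of $[v_t,v_{t+1}]$.

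Consider the finitely many vectors

$$d_j\ \ (j\in G),\qquad u_{k+1}-u_k\ \ (0\le k<k_t-1),\qquad v_t-u_{k_t-1}.$$

They do not depend on $N$. The $L^2$-component of each is a positive multiple of some $v_{s+1}-v_s$ with $s\le t$. By (3.7), each has positive inner product with every point of $[v_t,v_{t+1}]$. Choose $N$ so large that each also has positive inner product with every $\bar u_l$ of the stage, and that $\|\bar u_l\|\le3/16$. Then choose the $\varepsilon_k$ of the stage so that

$$\varepsilon_k^2\le\theta_k\langle d_{c_k},\bar u_k\rangle.$$

This completes the construction. Since $u_{k_t}\rightharpoonup0$, (i) holds.

For (ii), the case $l=0$ is trivial. There are three other cases.

- Let $l$ lie in stage $t$ and $k<k_t$. Then $\langle u_{k+1}-u_k,\bar u_l\rangle>0$ by the choice of $N$, and $\langle u_{k+1}-u_k,f_l\rangle\ge0$.
- Let $k,l$ both lie in stage $t$. Since $u_{k+1}-u_k=\theta_kd_{c_k}+\varepsilon_{k+1}f_{k+1}-\varepsilon_kf_k$, the inner product is at least $\theta_k\langle d_{c_k},\bar u_l\rangle-\varepsilon_k^2\delta_{kl}\ge0$.
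- Let $k$ lie in stage $t$ and $1\le l<k_t$. The inner product equals $\theta_k\langle d_{c_k},u_l\rangle$, which is positive for $j_l\ne c_k$ by (3.8).

For (iii), let $\Gamma_j=\{g\in X:\langle g,p\rangle\ge0\ \ \forall p\in D_j\}$. Suppose that $z$ has nonnegative inner product with every element of every $\Gamma_j$. Each $\Gamma_j$ contains $\{u_l:l\ge0\}^\perp$, so $z$ lies in the closed span of the $u_l$. By (ii), $u_{k+1}-u_k\in\Gamma_{c_k}$, so $\langle u_k,z\rangle$ is nondecreasing. This sequence starts at zero and has a subsequence tending to zero. It therefore vanishes identically, and $z=0$.

By the separation theorem, the convex cone $\sum_j\Gamma_j$ is dense in $X$. Approximate $v$ within $\varepsilon$ by an element of this cone, and add the error to one summand. □

**Theorem 3.5.** *Suppose that the order has a trap. Then there are relatively nonexpansive mappings $T_1,\dots,T_m$ of $E=\ell^2$ with a common fixed point, and a starting point, for which Algorithm 3.1 with $C_j=E$, $A_j=0$ and $\alpha_n=0$ does not converge weakly.*

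*Proof.* We argue in three steps.

**Step 1.** Extract sequences $(c_k)$ and $(j_k)$ from the trap.

Fix $s\ge3$ and the corresponding intervals $B_1,\dots,B_s$. Let $t_0=\min B_1$, and let $t_{r+1}$ be the least $t$ for which $[t_r,t]$ is $H$-complete. Then $[t_r,t_{r+1})$ omits some index $h_r\in H$. Since every $B_k$ is $H$-complete, $t_r\le\max B_r$ for $1\le r\le s$.

Put $\ell=\lfloor s/3\rfloor$. By (T3), $t_{r+1}-t_r\ge s$ for $r<s$, and $[t_r-\ell,t_r+\ell)$ omits some $h_r'\in H$ for $1\le r<s$. For $1\le r<s$, mark the points

$$t_r,\quad t_r+\ell,\quad t_{r+1}-\ell\qquad\text{with the labels}\qquad h_r',\quad h_r,\quad h_r.$$

Number the marked points $0,1,2,\dots$ from left to right. Let $j_k$ be the label of point $k$, and let $P_k$ be the half-open interval from point $k$ to point $k+1$. Then $P_k$ has at least $\ell$ elements and omits both $j_k$ and $j_{k+1}$.

The intervals $[t_{2r},t_{2r+1}]$ are disjoint and $H$-complete. By (T2), at most $M_1+\dots+M_k+k$ of them lie in $B_1\cup\dots\cup B_k$. So for $k\ge2$ we have $B_k\subset[t_{k-1},t_{R_k})$, with $R_k$ independent of $s$. For large $s$, it follows that $B_k$ is covered by the $P_l$ with $3(k-2)\le l\le3R_k$.

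Pass to a diagonal subsequence of the values of $s$, along which each $j_k$ is eventually constant and the number of uses of each index in each $P_k$ has a finite or infinite limit. From now on, $j_k$ denotes the eventual value. Every $P_k$ has an index with infinite limit. By (T1) and the covering just proved, every index of $H$ has infinite limit in infinitely many $P_k$.

We can therefore select an index $c_k$ with infinite limit in $P_k$, so that every index of $H$ is selected infinitely often. Delete finitely many initial $P_k$ and renumber, so that every value of $(c_k)$ occurs infinitely often. Let $G\supset H$ be the set of these values. Apply Lemma 3.4, and define $D_j$ by the formula given there for all $j\in I$.

**Step 2.** Construct $a_n\in X$ and $\eta_n\ge0$ with the following properties.

(α) $\|a_n\|\le1/2$, and $a_n$ takes each of the values $0$ and $u_1$ infinitely often.

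(β) $\langle a_{n+1}-a_n,p\rangle\ge-\eta_n$ for all $p\in D_{i(n)}$.

(γ) $\sum_n(\|a_{n+1}-a_n\|^2+\eta_n)\le10^{-3}$.

(δ) Every weak cluster point of $(a_n)_{i(n)=j}$ lies in $D_j$.

The sequence consists of excursions from $0$ to $0$, numbered $\mu=1,2,\dots$. At steps not mentioned below, put $a_{n+1}=a_n$ and $\eta_n=0$. Fix $K_\mu\ge1$ with $u_{K_\mu}\rightharpoonup0$.

For excursion $\mu$, take $s$ so far along the diagonal subsequence that the intervals $P_k$, $k<K_\mu$, follow the previous excursion and carry their eventual labels. Let $N_k$ be the number of uses of $c_k$ in $P_k$. At each of these uses, add $(u_{k+1}-u_k)/N_k$ to the current point. This leads from $0$ through $u_1$ to $u_{K_\mu}$. By Lemma 3.4(ii), (β) holds with $\eta_n=0$. Since $P_k$ omits $j_k$ and $j_{k+1}$, we have $a_n\in D_{i(n)}$ on this part.

To return, write $-u_{K_\mu}=\sum_{j\in G}g_j$ as in Lemma 3.4(iii), with tolerance $\varepsilon$. Take the next $N$ adjacent $G$-complete intervals. In each of them, add $g_j/N$ at the first use of $j\in G$, and put $\eta_n=\varepsilon/N$ at that step. This leads back to $0$ and stays within $\sum_j\|g_j\|/N$ of $[0,u_{K_\mu}]$.

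The excursion contributes at most

$$\sum_{k<K_\mu}N_k^{-1}+|G|\varepsilon+N^{-1}\sum_j\|g_j\|^2$$

to (γ). Choose $s$ large, $\varepsilon$ small and then $N$ large, so that this contribution and the distance just mentioned are below $10^{-3}2^{-\mu}$. Then (α)–(γ) hold. The return parts converge weakly to $0$, which gives (δ).

**Step 3.** Define the iterates and the mappings.

In $E=X\oplus L^2(\mathbb R)\cong\ell^2$, consider the unit vectors

$$\hat x_n=\big(a_n,\ \sqrt{1-\|a_n\|^2}\,\gamma_n\big).$$

The numbers $\delta_n=\|\hat x_{n+1}-\hat x_n\|$ satisfy $0<\delta_n\le2\|a_{n+1}-a_n\|+\sqrt2/(n+1)$. Hence the numbers $\sigma_n=\delta_n^2+2\eta_n$ lie in $(0,1)$ and are summable. Put

$$\rho_n=\prod_{k\ge n}(1-\sigma_k)^{-1},\qquad x_n=\rho_n\hat x_n.$$

Then $\|x_n\|$ decreases strictly to $1$, and $x_n-a_n\rightharpoonup0$. Moreover, $x_{n+1}-x_n=\rho_n(\hat x_{n+1}-\hat x_n-\sigma_n\hat x_{n+1})$. For $p\in D_{i(n)}$, this gives

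$$\rho_n^{-1}\langle x_{n+1}-x_n,p-x_{n+1}\rangle\ge-\eta_n-\tfrac12\rho_{n+1}\delta_n^2+\sigma_n(\rho_{n+1}-\|p\|)\ge0.\tag{3.9}$$

Define $T_jx_n=2x_{n+1}-x_n$ when $i(n)=j$, and $T_jx=P_{D_j}x$ at all other points. The $x_n$ are distinct and lie outside $D_j$, so $T_j$ is well defined and $F(T_j)=D_j\ni0$. By (3.9), $\|T_jx-p\|\le\|x-p\|$ for all $x\in E$ and $p\in D_j$.

Let $w_k\rightharpoonup w$ and $w_k-T_jw_k\to0$. Along a subsequence, either $T_jw_k=P_{D_j}w_k$, or $w_k=x_{n_k}$ with $i(n_k)=j$ and $n_k\to\infty$. In the first case $w\in D_j$ by weak closedness, and in the second case by (δ). Thus $T_j$ is relatively nonexpansive.

By Remark 3.1(2), Algorithm 3.1 generates $\{x_n\}$. This sequence has the distinct weak cluster points $0$ and $u_1$. □

The mappings in Theorem 3.5 are not continuous. For a suitable order, however, divergence occurs with nonexpansive mappings and even with projections.

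**Theorem 3.6.** (1) *There are closed convex sets $C_1,\dots,C_4\subset\ell^2$ containing $0$, one of them a hyperplane, an order $i$, and a starting point for which $x_{n+1}=P_{C_{i(n)}}x_n$ does not converge weakly.*

(2) *There are three nonexpansive mappings of $E=\ell^2$ fixing $0$, an order, and a starting point for which Algorithm 3.1 with $C_j=E$, $A_j=0$ and $\alpha_n=0$ does not converge weakly.*

*Proof.* Apply Lemma 3.4 with $G=\{1,2,3\}$, $c_k\equiv k$ and $j_k\equiv k+1\pmod3$. Then $[u_k,u_{k+1}]\subset D_{c_k}$. We call the elements of $G$ *colours*. Let $Y=X\oplus\ell^2$, and reserve two basis vectors $e_\mu,e_\mu'$ of the new summand for each $\mu\ge1$.

**Step 1.** Construct a sequence of finite polygonal paths in $Y$ with coloured edges.

Path $\mu$ will start at $0$, have $u_1$ as a vertex, and end at a multiple of $e_\mu$. It will lie in $X\oplus\operatorname{span}\{e_\mu,e_\mu'\}$ and in the ball of radius $1/2$ about $0$.

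For an edge from $a$ to $a^+$, write $\Delta=a^+-a$. Its *defect against a set* is the supremum of $\max(0,-\langle\Delta,p\rangle)$ over the points $p$ of that set. Its *targets* are $0$, $a^+$, and both endpoints of every later edge of the same colour, in the same path or a later one. Let $\eta$ be its defect against its targets. We shall arrange that

$$\sum_{\text{all edges}}(\|\Delta\|^2+\eta)\le1.\tag{3.10}$$

Suppose that the paths before $\mu$ are built, and put $\varepsilon=2^{-\mu}/8$. By Lemma 3.4(i), choose $K\ge1$ so that the sum of $|\langle\Delta,u_K\rangle|$ over all earlier edges is at most $\varepsilon$. Write $-u_K=g_1+g_2+g_3$ as in Lemma 3.4(iii), with tolerance $\varepsilon$. Put

$$w=u_K+\varepsilon e_\mu',\qquad b_j=g_j+\tfrac13u_K-\varepsilon^{-1}\langle g_j+\tfrac13u_K,u_K\rangle e_\mu'.$$

Then $\sum_jb_j=0$, and each $b_j$ is orthogonal to $w$ and $e_\mu$. For a large integer $M$, put

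$$\theta_t=\frac{t\pi}{2M},\qquad p_t=\cos\theta_t\,w+\sin\theta_t\,\|w\|e_\mu,\qquad s_t=\cos\theta_t-\cos\theta_{t+1}.$$

The path has three parts.

- The *outward part* runs through $u_0,\dots,u_K$. Each $[u_k,u_{k+1}]$ is divided into $M$ equal edges of colour $c_k$.
- The *middle edge* runs from $u_K$ to $w=p_0$ and has colour $c_K$.
- The *return part* runs from $p_t$ to $p_{t+1}$, for $0\le t<M$, along three edges $\Delta_{t,j}=\frac13(p_{t+1}-p_t)+s_tb_j$ of colours $j=1,2,3$.

In the following estimates, everything except $M$ is fixed. Apart from the middle edge, there are $O(M)$ edges, each of length $O(1/M)$. Every return vertex is within $O(1/M)$ of some $p_t$. So the path lies in the required ball for large $M$, and its squared lengths sum to $\varepsilon^2+O(1/M)$.

Every endpoint of an edge of colour $j$ lies in $D_j$ or is a return vertex. It is therefore enough to estimate the following defects.

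1. The middle edge has defect at most $\varepsilon$ against the whole ball.
2. Outward edges of colour $j$ have no defect against $D_j$. For $p\in D_j$, we have $\langle\Delta_{t,j},p\rangle=s_t\langle g_j,p\rangle\ge-s_t\varepsilon$. These defects sum to at most $3\varepsilon$.
3. For $k<K$, we have $\langle u_{k+1}-u_k,p_r\rangle=\cos\theta_r\langle u_{k+1}-u_k,u_K\rangle\ge0$. For $r\ge t+1$, we have $\langle\Delta_{t,j},p_r\rangle=\frac13\langle p_{t+1}-p_t,p_r\rangle\ge0$. So each outward or return edge has defect $O(1/M^2)$ against the return vertices of this path that are its targets. The sum is $O(1/M)$.
4. Edges of earlier paths are orthogonal to $e_\mu$ and $e_\mu'$. Their defects against the return vertices of this path sum to at most $\varepsilon+O(1/M)$.

For large $M$, the squared lengths and these defects total at most $7\varepsilon$. The defect against a union is at most the sum of the defects against its parts. Summing over $\mu$ proves (3.10).

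**Step 2.** Convert the paths into projections onto three decreasing families of convex sets.

Let $Z=Y\oplus\ell^2$. A *fresh* vector is a basis vector of the last summand that has not yet been used. We construct a sequence $(\xi_n)$ in $Z$, starting from $\xi_1=3h$ with $h$ fresh, by processing the edges in order. Before an edge from $a$ to $a^+$ is processed, the current point will be $a+\rho h$, with $\rho\ge2$ and $h$ the most recently used fresh vector.

First make a *move* to $a^++\rho^+h$, where $\rho^+$ is the larger root of

$$\rho^+(\rho-\rho^+)=\kappa:=\langle\Delta,a^+\rangle+\eta.$$

Here $\kappa$ is the supremum of $\langle\Delta,a^+-p\rangle$ over the targets $p$, so $0\le\kappa\le\|\Delta\|\le1$. Thus the root exists and $1\le\rho^+\le\rho$. The move decreases the squared norm by

$$\|\Delta\|^2+(\kappa/\rho^+)^2+2\eta\le2(\|\Delta\|^2+\eta).$$

Next make a *turn* of the summand $v=\rho^+h$. This means choosing a fresh $h'$ and an integer $N\ge2$, and replacing $v$ successively by

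$$\Big(\cos\frac{\pi}{2N}\Big)^r\Big(\cos\frac{r\pi}{2N}\,v+\sin\frac{r\pi}{2N}\,\|v\|h'\Big),\qquad r=1,\dots,N.$$

After the last edge of a path, make one more turn, with $v$ equal to the whole current point. The $Y$-component is then $0$, and the next path can begin. Every step receives the colour of the edge being processed.

Since $\cos^N(\pi/2N)\to1$, we can choose the integers $N$ so that all turns together decrease the squared norm by at most $1$. By (3.10) and induction, $6\le\|\xi_n\|^2\le9$. In particular, $\rho\ge2$ is maintained.

Let $c(n)$ be the colour of the step from $\xi_n$ to $\xi_{n+1}$. Let $K_n$ be the closed convex hull of $0$, $\xi_{n+1}$, and both endpoints of all later steps of that colour. We claim that

$$\langle\xi_{n+1}-\xi_n,z-\xi_{n+1}\rangle\ge0,\quad\forall z\in K_n.\tag{3.11}$$

It suffices to check the points generating $K_n$.

For a move, the displacement is $\Delta-(\rho-\rho^+)h$. Points of the turn that immediately follows have $Y$-component $a^+$ and $h$-coordinate at most $\rho^+$, so they satisfy (3.11). Every other generating point has $h$-coordinate $0$, and its $Y$-component $p$ lies in the convex hull of the targets. For such a point, the left side of (3.11) is $\langle\Delta,p-a^+\rangle+\kappa\ge0$.

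For step $r$ of a turn, the displacement is a positive multiple of

$$-\sin\frac{r\pi}{2N}\,v+\cos\frac{r\pi}{2N}\,\|v\|h'.$$

This vector is orthogonal to $\xi_{n+1}$ and has nonnegative inner product with the later points of the turn. All points after the turn are orthogonal to $v$ and have nonnegative $h'$-coordinate. This proves (3.11).

Consequently,

$$\xi_{n+1}=P_{K_n}\xi_n,\qquad[\xi_n,\xi_{n+1}]\subset K_l\quad\text{if }l<n\text{ and }c(l)=c(n).\tag{3.12}$$

Moreover, $\langle\xi_n,u_1\rangle$ takes each of the values $0$ and $\|u_1\|^2$ infinitely often.

**Step 3.** Replace the sets $K_n$ by four fixed sets.

For positive numbers $\beta_n$ with $\sum_n\beta_n\le1$, define continuous convex functions

$$F_j(x)=\sum_{n:\,c(n)=j}\beta_n\operatorname{dist}(x,K_n),\qquad x\in Z,\quad j=1,2,3.$$

In $Z\oplus\mathbb R$, let $C_j$ be the epigraph of $F_j$, and let $C_4=Z$. All four sets contain $0$. Put $R_j=P_{C_4}P_{C_j}|_Z$.

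Fix $n$, and put $j=c(n)$. For $x\in[\xi_n,\xi_{n+1}]$, let

$$x'=\xi_{n+1}+\frac{x-\xi_{n+1}}{1+\beta_n^2}.$$

Since $P_{K_n}x=\xi_{n+1}$, the point $x'$ minimizes $\|x-\cdot\|^2+\beta_n^2\operatorname{dist}(\cdot,K_n)^2$. It is therefore the $Z$-component of $P_\Omega x$, where $\Omega\supset C_j$ is the epigraph of $\beta_n\operatorname{dist}(\cdot,K_n)$. By Lemma 2.1,

$$\begin{aligned}\|R_jx-x'\|^2&\le\|P_{C_j}x-P_\Omega x\|^2\le\operatorname{dist}(x,C_j)^2-\operatorname{dist}(x,\Omega)^2\\&\le F_j(x')^2-\beta_n^2\operatorname{dist}(x',K_n)^2\le18\sum_{l>n}\beta_l.\end{aligned}$$

The last inequality holds because the terms of $F_j(x')$ with $l<n$ vanish by (3.12), and every $\operatorname{dist}(x',K_l)$ is at most $3$. Since $R_j$ is nonexpansive, iteration gives

$$\|R_j^N\xi_n-\xi_{n+1}\|\le N\Big(18\sum_{l>n}\beta_l\Big)^{1/2}+3(1+\beta_n^2)^{-N}.$$

Choose $\beta_1,N_1,\beta_2,N_2,\dots$ successively. Given $\beta_n$, take $N_n$ so that the second term is at most $2^{-n}\|u_1\|/8$. Then require the later $\beta_l$ to be so small that the first term obeys the same bound. Nonexpansiveness now gives

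$$\big\|R_{c(n)}^{N_n}\cdots R_{c(1)}^{N_1}\xi_1-\xi_{n+1}\big\|\le\|u_1\|/4\quad\text{for all }n.$$

The inner product of these points with $u_1$ is infinitely often at most $\|u_1\|^2/4$ and infinitely often at least $3\|u_1\|^2/4$. This proves (1).

For $x,y\in Z$,

$$\langle R_jx-R_jy,x-y\rangle=\langle P_{C_j}x-P_{C_j}y,x-y\rangle\ge\|R_jx-R_jy\|^2.$$

Hence $T_j=2R_j-\mathrm{Id}$ is nonexpansive on $Z\cong\ell^2$, and (2) follows from Remark 3.1(2). □

**Remark 3.7.** Several ingredients come from earlier work. Comparing weak cluster points along a stretch that uses only some of the indices, as in Step 2(b) of Theorem 3.3, goes back to [9]; see also [7]. Rotating a vector slowly by projections is the device of [11, 13]. The functions $F_j$ follow the spirit of Baillon's example [3], and Gaussian kernels appear in the counterexample of Bauschke and Tung [6]. The new ingredients are the notion of a trap, the induction on heavy indices, Lemma 3.4, and the return paths built from it.

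**Remark 3.8.** Theorem 1.2 is the case $m=1$ of Theorem 3.3. The assumptions on $E$ and the weak mode of convergence are unchanged. The improvements are as follows.

(1) Any finite number of problems is allowed, with the same work per step and no added memory.

(2) The usual bounded-gap hypothesis is replaced by the absence of traps. By Theorem 3.5, no weaker condition on the order works for all data. This answers (Q1).

(3) Theorem 3.6 answers (Q2). The number four in part (1) is minimal by [9], and the number three in part (2) is minimal by Theorem 4.1 below.

## 4. Deduced results

The following conditions are easy to check. None of them bounds the waiting times of all the indices.

**Theorem 4.1.** *Let $E$ and $J$ be as in Theorem 3.3, and assume (B1)–(B3). The sequence of Algorithm 3.1 converges weakly to $\lim_n\Pi_Sx_n$ in each of the following cases.*

(1) *$m\le2$, and the order is arbitrary.*

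(2) *There is $N$ such that all indices, with at most one fixed exception, are used in every interval of $N$ elements.*

(3) *For every $j<m$, the index $j$ is used between any two uses of $j+1$.*

*Proof.* Suppose that there is a trap.

In case (1), every $H$-complete interval contains one with at most two elements. This contradicts (T3).

In case (2), take $s\ge N$. By (T1), $B_1$ contains an interval of $N$ elements, which can be chosen to include a use of the exceptional index if that index is in $H$. This interval is $H$-complete, contrary to (T3).

In case (3), every interval containing $m$ uses of $\max H$ is $H$-complete. By (T1), $B_1$ contains $\lfloor s/m\rfloor$ disjoint such intervals. This contradicts (T2) for large $s$.

Thus Theorem 3.3 applies. □

Case (3) covers nested loops of any finite depth, in which each inner loop may be run for an arbitrary finite positive number of steps. For the single problem of [15], we obtain the following.

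**Theorem 4.2.** *Assume the hypotheses of Theorem 1.2, and let $\mathcal N\subset\mathbb N$ be any infinite set. In Algorithm 1.1, put $z_n=Ty_n$ for $n\in\mathcal N$ and $z_n=y_n$ otherwise. Then $x_n\rightharpoonup\lim_n\Pi_Sx_n$.*

*Proof.* If $\mathcal N$ has finite complement, apply Theorem 3.3 with $m=1$ to a tail. Otherwise, apply Theorem 4.1(1) to the two problems $(C,A,T)$ and $(C,A,\mathrm{Id})$. □

Finally, Remark 3.1(2) and Theorem 3.3 extend the weak convergence of cyclic projections (Bregman [14], Reich [19]) to all orders without traps in our setting.

**Theorem 4.3.** *Let $E$ and $J$ be as in Theorem 3.3, and let $C_1,\dots,C_m$ be closed convex sets with a common point. If the order has no trap, then $x_{n+1}=\Pi_{C_{i(n)}}x_n$ converges weakly to a point of $\bigcap_jC_j$ for every $x_1\in E$.*
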